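\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{maintheorem}{Result}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\cL{{\mathcal L}}
\newcommand\cP{{\mathcal P}}
\newcommand\cJ{{\mathcal J}}
\newcommand\bR{{\mathbb R}}
\newcommand\bE{{\mathbb E}}
\newcommand\bP{{\mathbb P}}
\newcommand\bQ{{\mathbb Q}}
\newcommand\fB{{\mathfrak B}}
\newcommand\Id{\mathrm{Id}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\title[Response to local kernel perturbations by contraction]{Linear and optimal response to local kernel perturbations of dissipative SDEs by a contraction argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

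\begin{abstract}
We consider a stochastic differential equation on $\bR^d$ with additive Brownian noise and a locally Lipschitz, dissipative drift. The kernel of its time-one transfer operator is perturbed by square integrable terms that have a fixed compact support and preserve the integral. We give a short, self-contained proof of the theorem of Del Sarto, Galatolo and Jain on such systems: the invariant density has linear response, and the response of a bounded observable has a unique maximiser on any closed, bounded, strictly convex set of directions that contains zero and on which it does not vanish identically. One Girsanov transformation supplies the two local estimates that are needed. Together with dissipativity, they make the transfer operator a strict contraction on densities of integral one, in a norm equivalent to the strong norm of those authors. The response formula then holds in the strong norm as well as in $L^1$.
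\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The long-time statistics of a random dynamical system are described by its stationary density, and one often needs to know how this density moves when the system is modified. If it moves differentiably, the system is said to have linear response. The subject was developed by Ruelle \cite{Ruelle} for hyperbolic dynamics, and a general framework covering stochastic differential equations (SDEs) was given in \cite{HM10}.

Once the derivative is known, one can ask which admissible perturbation increases the mean of a given observable fastest. This optimal response problem was solved for finite Markov chains in \cite{ADF} and for Hilbert--Schmidt transfer operators on a compact space in \cite{AFG}. Del Sarto, Galatolo and Jain \cite{DGJ} treated dissipative SDEs on $\bR^d$, with the kernel perturbed in $L^2$ on a compact set. Their proof starts from the Gaussian density and gradient bounds of \cite{MPZ} and from a weighted space of functions of bounded variation, compactly embedded in $L^1$ \cite{FGGV}. It obtains a spectral gap from Hennion's theorem \cite{Hennion}, proves uniform Lasota--Yorke inequalities for the perturbed operators, and applies the Keller--Liverani theorem \cite{KL}. We know of no other proof of their result. The later paper \cite{DFGJN} concerns drift perturbations on the torus, where a global Doeblin bound is available.

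For Markov kernels on non-compact spaces there is a well-known elementary route to a spectral gap. Hairer and Mattingly \cite{HM11} proved Harris' theorem by tuning a weighted norm until the operator becomes a contraction, and Ca\~nizo and Mischler \cite[Section~3]{CM} reduced the argument to two linear inequalities. Perturbation theory for Markov kernels in such norms is also well developed; see \cite{FHL,RG}. These results do not directly give the theorem of \cite{DGJ}. There the perturbed operators need not be positive, nor even defined on a weighted $L^1$ space. Moreover, the local estimates on the SDE still have to be established.

In the present paper we prove the theorem using only It\^o's formula, Girsanov's theorem and elementary functional analysis. None of the results of \cite{MPZ,FGGV,Hennion,KL} is used, and neither is Harris' theorem. The reason the proof is short is that no pointwise bound on the transition density is needed. From above, a local $L^2$ bound is enough. From below, it is enough to bound the transition probabilities by the \emph{square} of a fixed measure. After the drift has been removed inside a ball, these two bounds come from the same Cauchy--Schwarz inequality, applied in its two directions.

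The individual ideas have precedents. Lemma~\ref{lem:two} and Proposition~\ref{prop:contr} adapt the argument of \cite{HM11,CM} to the strong norm of \cite{DGJ}. Girsanov's theorem is a standard way to verify local mixing without a minorisation; see Veretennikov \cite[Section~2.4]{Ver20}. Pointwise local density bounds for locally bounded drifts are proved in \cite{KX}. The perturbation identity \eqref{eq:identity} goes back at least to \cite{Schweitzer}, and the optimisation step follows \cite{AFG}. Our contribution is the reduction of the theorem to the two weak kernel bounds, and their short common proof.

\section{Settings and Results}\label{sec:settings}

Let $W$ be a standard Brownian motion in $\bR^d$, and consider
\begin{equation}\label{eq:sde}
dX^x_t=b(X^x_t)\,dt+dW_t,\qquad X^x_0=x\in\bR^d,
\end{equation}
under the assumptions of \cite{DGJ}:
\begin{description}
\item[A] (Regularity) The drift $b$ is locally Lipschitz.
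\item[B] (Dissipativity) For some $c_1\in\bR$ and $c_2>0$, we have $\langle b(x),x\rangle\le c_1-c_2|x|^2$ on $\bR^d$.
\end{description}
It is classical that \eqref{eq:sde} then has a unique global solution, whose law depends measurably on $x$. Apart from this, we use \textbf{A} only to know that $b$ is locally bounded.\footnote{In \cite{DGJ} the local Lipschitz condition is written with one of the two points fixed. That version is covered too. It makes $b$ continuous, and well-posedness follows by truncation from the theorem of \cite{Ver81} that \eqref{eq:sde} has a unique strong solution for every bounded Borel drift. Explosion is excluded by \textbf{B}.}

The law of $X^x_1$ has a density $\kappa(x,\cdot)$ (Lemma~\ref{lem:kernel}), and the transfer operator is
\[
\cL_0f(y)=\int\kappa(x,y)f(x)\,dx,\qquad f\in L^1(\bR^d).
\]
All function spaces are real, and $\norm{\cdot}_p$ is the $L^p$ norm. Fix a compact set $D\subset\bR^d$ and put $\rho(x)=1+|x|^2$. The strong space of \cite{DGJ} is the Banach space
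\[
\fB=\{f\in L^1:\norm{f}_s<\infty\},\qquad \norm{f}_s=\norm{\rho f}_1+\norm{1_Df}_2 .
\]
Since $\norm{f}_1\le\norm{f}_s$, the subspace $V=\{f\in\fB:\int f=0\}$ is closed.

Functions on $D$ or on $D\times D$ are extended by zero. Given $\bar\delta>0$, consider the kernels
\[
\kappa_\delta=\kappa+\delta\dot\kappa+r_\delta,\qquad \delta\in[0,\bar\delta),
\]
where $\dot\kappa,r_\delta\in L^2(D\times D)$, $r_0=0$, and $\norm{r_\delta}_2=o(\delta)$ as $\delta\to0$. For $f\in\fB$ set
\[
\cL_\delta f(y)=\int\kappa_\delta(x,y)f(x)\,dx,\qquad
\dot\cL f(y)=\int\dot\kappa(x,y)f(x)\,dx .
\]
As in \cite{DGJ}, we assume that every $\cL_\delta$ preserves the integral. We do not assume that $\kappa_\delta\ge0$, so the perturbed invariant densities may change sign.

\begin{maintheorem}\label{res:1}
Under the assumptions above, $\cL_\delta$ and $\dot\cL$ are bounded operators on $\fB$, and the following hold.
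\begin{enumerate}
\item For every $\delta\in[0,\bar\delta)$ there is a nonzero $f_\delta\in\fB$ with $\cL_\delta f_\delta=f_\delta$. For all small $\delta\ge0$ exactly one fixed point in $\fB$ has integral one, and we take $f_\delta$ to be that one. Moreover $f_0\ge0$ (Proposition~\ref{prop:inv}).
\item $(\cL_\delta-\cL_0)/\delta\to\dot\cL$ in the operator norm of $\fB$ (Lemma~\ref{lem:pert}). In particular,
\[
\lim_{\delta\to0}\norm{\frac{\cL_\delta-\cL_0}{\delta}f_0-\dot\cL f_0}_s=0 .
\]
\item The operator $\Id-\cL_0$ is boundedly invertible on $V$, we have $\dot\cL f_0\in V$, and
\begin{equation}\label{eq:response}
\lim_{\delta\to0}\norm{\frac{f_\delta-f_0}{\delta}-(\Id-\cL_0)^{-1}\dot\cL f_0}_s=0 .
\end{equation}
In particular the limit holds in $L^1$ (Theorem~\ref{thm:response}).
\end{enumerate}
\end{maintheorem}

For an observable $\phi\in L^\infty(\bR^d)$, let $\cJ(\dot\kappa)$ be the derivative of $\int\phi f_\delta$ at $\delta=0$. Formula \eqref{eq:J} below computes $\cJ$ and extends it from the integral preserving directions to all of $L^2(D\times D)$. Strict convexity is defined in Appendix~\ref{app}.

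\begin{maintheorem}\label{res:2}
Assume \textbf{A} and \textbf{B}, and let $\phi\in L^\infty$. Let $P\subset L^2(D\times D)$ be closed, bounded and strictly convex, with $0\in P$. Then $\cJ$ attains its maximum on $P$. The maximiser is unique unless $\cJ$ vanishes identically on $P$ (Proposition~\ref{prop:opt}).
\end{maintheorem}

\begin{remark}
These are Results 1 and 2 of \cite{DGJ}, with \eqref{eq:response} strengthened from $L^1$ to $\fB$. The wording differs in three further respects.

(a) In \cite{DGJ}, $\dot\cL$ is introduced as an operator on $L^1$ and then restricted to $\fB$. For a general $L^2$ kernel it is not defined on all of $L^1$: take $\dot\kappa(x,y)=a(x)g(y)$ with $a\in L^2(D)\setminus L^\infty$ and $g\neq0$ of integral zero. We therefore define it on $\fB$ from the start.

(b) The condition that $\cJ$ does not vanish identically on $P$ appears in the precise statement in \cite[Section~5]{DGJ}, though not in its summary as Result~2. The case $\phi=0$ shows that it is needed.

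(c) The functional in \cite{DGJ} carries a minus sign, which amounts to replacing $\phi$ by $-\phi$.
\end{remark}

\begin{remark}
Avoiding Gaussian bounds also matters for the range of validity. The estimates of \cite{MPZ} assume that $b$ has at most linear growth, and they can fail under \textbf{A} and \textbf{B} alone. For $d=1$ and $b(x)=x-x^3$ they would give $\kappa(x,y)\ge ce^{-Cy^2}$ for $|x|\le1$. The stationary density would inherit a bound of this form, but it is proportional to $e^{y^2-y^4/2}$. The proof below covers such drifts.
\end{remark}

\subsection*{Overview of the paper}
Section~\ref{sec:to} proves the kernel estimates and the contraction property of $\cL_0$. Section~\ref{sec:pert} deduces Result~\ref{res:1}, and Section~\ref{sec:opt} deduces Result~\ref{res:2}. The appendix proves the one fact on convex sets that we use.

\section{Transfer operator and a contracting norm}\label{sec:to}

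\subsection{Estimates for the Kolmogorov operator}

Write $\cP\varphi(x)=\bE\,\varphi(X^x_1)$. Let $B_\ell$ be the open ball of radius $\ell$ about the origin, and let $\beta_\ell=\sup_{B_\ell}|b|$. The first lemma replaces the drift inside $B_\ell$ by a constant, at a controlled cost.

\begin{lemma}\label{lem:girsanov}
Fix $x,v\in\bR^d$ and $\ell>0$. Put $X=X^x$ and $N=e^{(\beta_\ell+|v|)^2}$. There are a probability $\bQ$ and a $\bQ$-Brownian motion $(\widetilde W_t)_{t\le1}$ such that
\begin{equation}\label{eq:Q}
X_t=x-tv+\int_0^t(1_{B_\ell^c}b)(X_s)\,ds+\widetilde W_t,\qquad t\le1,
\end{equation}
and such that, for every bounded Borel function $\varphi$,
\begin{equation}\label{eq:CS}
\big(\bE\,\varphi(X_1)\big)^2\le N\,\bE_\bQ\,\varphi^2(X_1),\qquad
\big(\bE_\bQ\,\varphi(X_1)\big)^2\le N\,\bE\,\varphi^2(X_1).
\end{equation}
\end{lemma}

\begin{proof}
The process $h_t=(1_{B_\ell}b)(X_t)+v$ is bounded by $\beta_\ell+|v|$. Set
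\[
Z=\exp\Big(-\int_0^1h_t\cdot dW_t-\frac12\int_0^1|h_t|^2dt\Big),\qquad d\bQ=Z\,d\bP .
\]
By Girsanov's theorem, $\bQ$ is a probability and $\widetilde W_t=W_t+\int_0^th_s\,ds$ is a $\bQ$-Brownian motion. This gives \eqref{eq:Q}. For $p=2$ and for $p=-1$, the variable $Z^p$ is $\exp(\int_0^1|h_t|^2dt)$ times the stochastic exponential of $-p\int h\cdot dW$, which has mean one. Hence $\bE Z^2\le N$ and $\bE Z^{-1}\le N$. With $F=\varphi(X_1)$, apply the Cauchy--Schwarz inequality to $\bE F=\bE[Z^{-1/2}\cdot Z^{1/2}F]$ and to $\bE_\bQ F=\bE[Z\cdot F]$.
\end{proof}

Define a Borel measure on $\bR^d$ by
\[
\Gamma(A)=\bP\Big(W_1\in A,\ \sup_{t\le1}|W_t|\le1\Big).
\]
It is nonzero, because Brownian motion stays in the unit ball up to time one with positive probability.

\begin{lemma}\label{lem:kernel}
The following estimates hold.
\begin{enumerate}
\item There are $\gamma\in(0,1)$ and $K_0>0$ such that $\cP\rho\le\gamma\rho+K_0$.
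\item The law of $X_1^x$ has a jointly measurable density $\kappa(x,y)$, and for every $\ell>0$,
\[
M_\ell:=\sup_{x\in\bR^d}\norm{1_{B_\ell}\kappa(x,\cdot)}_2<\infty .
\]
\item For every $\ell>0$ there is $\eta_\ell\in(0,1)$ such that $\cP1_A\ge\eta_\ell\,\Gamma(A)^2$ on $B_\ell$, for all Borel sets $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \textbf{B}, we have $\frac12\Delta\rho+b\cdot\nabla\rho\le2c_2(K_0-\rho)$ for some $K_0>0$. By It\^o's formula, $e^{2c_2t}(\rho(X^x_t)-K_0)$ is a local supermartingale. It is bounded below on $[0,1]$, so Fatou's lemma gives the claim with $\gamma=e^{-2c_2}$.

(2) Let $\varphi\in C_c^\infty(B_\ell)$ and $u(t,z)=\bE\,\varphi^2(z+W_{1-t})$. Then $u$ is smooth on $[0,1]\times\bR^d$, with $\partial_tu+\frac12\Delta u=0$ and $u(1,\cdot)=\varphi^2$. The heat kernel $(2\pi s)^{-d/2}e^{-|z|^2/2s}$ is bounded at $s=1$. On $\{|z|\ge1,\ 0<s\le1\}$ it is bounded together with its gradient. Hence, with $C$ depending only on $d$,
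\[
u(0,\cdot)\le C\norm{\varphi}_2^2\ \text{ on }\bR^d,\qquad
u+|\nabla u|\le C\norm{\varphi}_2^2\ \text{ on }[0,1]\times B_{\ell+1}^c .
\]
Fix $\chi\in C_c^\infty(B_{\ell+2})$ with $\chi=1$ on $B_{\ell+1}$, and apply Lemma~\ref{lem:girsanov} with radius $\ell+2$ and $v=0$. The drift in \eqref{eq:Q} vanishes on the support of $\chi$, so It\^o's formula for $\chi u$ gives
\[
\bE_\bQ\,\varphi^2(X_1)=\chi(x)u(0,x)+\bE_\bQ\int_0^1\Big(\nabla\chi\cdot\nabla u+\tfrac12u\,\Delta\chi\Big)(t,X_t)\,dt .
\]
The derivatives of $\chi$ vanish on $B_{\ell+1}$. The right side is therefore at most $C'\norm{\varphi}_2^2$, with $C'$ independent of $x$ and $\varphi$. The first inequality in \eqref{eq:CS} yields
\[
|\cP\varphi(x)|\le(NC')^{1/2}\norm{\varphi}_2,\qquad N=e^{\beta_{\ell+2}^2}.
\]
By the Riesz representation theorem, the law of $X^x_1$ restricted to $B_\ell$ has a density of $L^2$ norm at most $(NC')^{1/2}$. Since $\ell$ is arbitrary, the whole law has a density. By Lebesgue differentiation, a jointly measurable version is $\kappa(x,y)=\limsup_n\bP(|X^x_1-y|<1/n)/|B_{1/n}|$.

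(3) Let $x\in B_\ell$, and apply Lemma~\ref{lem:girsanov} with radius $\ell+2$ and $v=x$. Up to its first exit from $B_{\ell+2}$, the process $X_t$ equals $(1-t)x+\widetilde W_t$. On the event $\sup_{t\le1}|\widetilde W_t|\le1$ this path stays in $B_{\ell+1}$, so there is no exit and $X_1=\widetilde W_1$. Thus $\bQ(X_1\in A)\ge\Gamma(A)$. The second inequality in \eqref{eq:CS}, with $\varphi=1_A$, gives the claim with $\eta_\ell=e^{-(\beta_{\ell+2}+\ell)^2}$.
\end{proof}

\subsection{Contraction on the strong space}

By Fubini's theorem,
\begin{equation}\label{eq:dual}
\int\varphi\,\cL_0f=\int f\,\cP\varphi
\end{equation}
for $f\in L^1$, provided that $\varphi$ is bounded or that $\varphi,f\ge0$. In particular $\cL_0$ preserves the integral.

\begin{lemma}\label{lem:two}
There is $K>0$ such that
\begin{equation}\label{eq:strong}
\norm{\cL_0f}_s\le\gamma\norm{f}_s+K\norm{f}_1\qquad\text{for all }f\in\fB .
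\end{equation}
For every $\ell>0$ there is $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:weak}
\norm{\cL_0f}_1\le(1-\alpha)\norm{f}_1+\frac{2\alpha}{\ell^2}\norm{f}_s\qquad\text{for all }f\in V .
\end{equation}
\end{lemma}

\begin{proof}
Since $|\cL_0f|\le\cL_0|f|$, Lemma~\ref{lem:kernel}(1) and \eqref{eq:dual} give $\norm{\rho\cL_0f}_1\le\gamma\norm{\rho f}_1+K_0\norm{f}_1$. Choose $m$ with $D\subset B_m$. Lemma~\ref{lem:kernel}(2) and Minkowski's integral inequality give $\norm{1_D\cL_0f}_2\le M_m\norm{f}_1$. Adding the two bounds proves \eqref{eq:strong} with $K=K_0+M_m$.

Now put $\alpha=\eta_\ell\Gamma(\bR^d)^2/4$. Let $f\in V$, and fix a Borel version of $\cL_0f$. The sets $\{\cL_0f\le0\}$ and $\{\cL_0f\ge0\}$ cover $\bR^d$. Replacing $f$ by $-f$ if necessary, we may assume that $A=\{\cL_0f\le0\}$ carries at least half the mass of $\Gamma$. By Lemma~\ref{lem:kernel}(3), $\cP1_A\ge\alpha$ on $B_\ell$. Since $\rho\ge\ell^2$ outside $B_\ell$, it follows that
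\[
0\le\cP1_{A^c}\le1-\alpha+\alpha\rho/\ell^2\qquad\text{on }\bR^d .
\]
Both $f$ and $\cL_0f$ have integral zero, so
\[
\norm{\cL_0f}_1=2\int_{A^c}\cL_0f=2\int f\,\cP1_{A^c}\le2\int f^+\Big(1-\alpha+\frac{\alpha\rho}{\ell^2}\Big).
\]
As $2\int f^+=\norm{f}_1$ and $\int\rho f^+\le\norm{f}_s$, this proves \eqref{eq:weak}.
\end{proof}

\begin{proposition}\label{prop:contr}
There are $\lambda<1$ and a norm $\norm{\cdot}_*$ on $\fB$, equivalent to $\norm{\cdot}_s$, such that $\norm{\cL_0f}_*\le\lambda\norm{f}_*$ for all $f\in V$.
\end{proposition}

\begin{proof}
Choose $\ell$ with $\gamma+4K/\ell^2<1$, take the corresponding $\alpha$, and set
\[
\norm{f}_*=\norm{f}_s+\frac{2K}{\alpha}\norm{f}_1 .
\]
For $f\in V$, inequalities \eqref{eq:strong} and \eqref{eq:weak} give
\[
\norm{\cL_0f}_*\le\Big(\gamma+\frac{4K}{\ell^2}\Big)\norm{f}_s+\Big(1-\frac\alpha2\Big)\frac{2K}{\alpha}\norm{f}_1 .
\]
Take $\lambda=\max\{\gamma+4K/\ell^2,\ 1-\alpha/2\}$.
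\end{proof}

\section{Perturbed operators and linear response}\label{sec:pert}

For $k\in L^2(D\times D)$ and $f\in\fB$, write $T_kf(y)=\int k(x,y)f(x)\,dx$. Thus $\dot\cL=T_{\dot\kappa}$, and
\[
E_\delta:=\cL_\delta-\cL_0=\delta\dot\cL+T_{r_\delta}.
\]

\begin{lemma}\label{lem:pert}
The operators $E_\delta$ and $\dot\cL$ are compact from $\fB$ to $V$, and $E_\delta/\delta\to\dot\cL$ in operator norm as $\delta\to0$.
\end{lemma}

\begin{proof}
Put $C_D=1+\norm{1_D\rho}_2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:embed}
\norm{g}_s\le C_D\norm{g}_2\qquad\text{for all }g\in L^2(D).
\end{equation}
Also $T_kf\in L^2(D)$, with $\norm{T_kf}_2\le\norm{k}_2\norm{1_Df}_2$. Hence $\norm{T_k}_{\fB\to\fB}\le C_D\norm{k}_2$, and in particular
\[
\norm{E_\delta/\delta-\dot\cL}_{\fB\to\fB}\le C_D\norm{r_\delta}_2/\delta\to0 .
\]
Finite sums of products are dense in $L^2(D\times D)$, so $T_k$ is a norm limit of finite rank operators and is compact. Finally, $E_\delta\fB\subset V$ because $\cL_\delta$ and $\cL_0$ preserve the integral, and then $\dot\cL\fB\subset V$ because $V$ is closed.
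\end{proof}

By \eqref{eq:strong} and Lemma~\ref{lem:pert}, each $\cL_\delta$ is bounded on $\fB$, and $E_\delta\to0$ in norm. So Proposition~\ref{prop:contr} gives $\delta_0\in(0,\bar\delta]$ such that
\begin{equation}\label{eq:unif}
\norm{\cL_\delta f}_*\le\frac{1+\lambda}{2}\norm{f}_*\qquad\text{for all }f\in V,\ \delta\in[0,\delta_0).
\end{equation}
For these $\delta$, the Neumann series shows that $\Id-\cL_\delta$ is boundedly invertible on $V$.

\begin{proposition}\label{prop:inv}
For $\delta\in[0,\delta_0)$, the operator $\cL_\delta$ has a unique fixed point $f_\delta\in\fB$ of integral one, and $f_0\ge0$. For every $\delta\in[0,\bar\delta)$ it has a nonzero fixed point in $\fB$.
\end{proposition}

\begin{proof}
The operator $\cL_\delta$ maps the closed hyperplane $\{f\in\fB:\int f=1\}$ to itself. For $\delta<\delta_0$ it is a strict contraction there, by \eqref{eq:unif}. Banach's fixed point theorem gives existence and uniqueness of $f_\delta$. Iterating $\cL_0$ from a probability density in $\fB$ shows that $f_0\ge0$.

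For arbitrary $\delta$, the operator $\Id-\cL_\delta=(\Id-\cL_0)-E_\delta$ on $V$ is a compact perturbation of an invertible operator. If it is not injective, its kernel contains a nonzero fixed point of $\cL_\delta$. If it is injective, it is onto by the Fredholm alternative. In that case choose $g\in V$ with $(\Id-\cL_\delta)g=E_\delta f_0$. Then $f_0+g$ is a fixed point of integral one.
\end{proof}

\begin{theorem}\label{thm:response}
The linear response formula \eqref{eq:response} holds.
\end{theorem}

\begin{proof}
For $0<\delta<\delta_0$ we have $f_\delta-f_0\in V$ and $(\Id-\cL_\delta)(f_\delta-f_0)=E_\delta f_0$. Therefore
\begin{equation}\label{eq:identity}
\frac{f_\delta-f_0}{\delta}=(\Id-\cL_\delta)^{-1}\,\frac{E_\delta f_0}{\delta}.
\end{equation}
As $\delta\to0$, Lemma~\ref{lem:pert} gives $E_\delta f_0/\delta\to\dot\cL f_0$ in $V$. Since inversion is continuous, $(\Id-\cL_\delta)^{-1}\to(\Id-\cL_0)^{-1}$ in the operator norm of $V$.
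\end{proof}

This completes the proof of Result~\ref{res:1}.

\section{Optimisation of the response}\label{sec:opt}

Fix $\phi\in L^\infty$. By \eqref{eq:embed}, the functional $g\mapsto\int\phi\,(\Id-\cL_0)^{-1}g$ is bounded on the Hilbert space $\{g\in L^2(D):\int g=0\}$. Let $\psi$ be its Riesz representative in that space, and put
\[
G(x,y)=1_D(x)f_0(x)\,\psi(y).
\]
Then $G\in L^2(D\times D)$, because $f_0\in\fB$. If $\dot\kappa$ is the direction of an integral preserving family, then $\dot\cL f_0\in L^2(D)$ has integral zero, and Theorem~\ref{thm:response} gives
\begin{equation}\label{eq:J}
\cJ(\dot\kappa)=\lim_{\delta\to0}\int\phi\,\frac{f_\delta-f_0}{\delta}=\int\psi\,\dot\cL f_0=\langle G,\dot\kappa\rangle_{L^2(D\times D)} .
\end{equation}
The last expression defines $\cJ$ on all of $L^2(D\times D)$. The choice of extension is irrelevant if $P$ consists of integral preserving directions. In any case, the proof of existence and uniqueness works for every continuous linear extension.

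\begin{proposition}\label{prop:opt}
Let $P\subset L^2(D\times D)$ be closed, bounded and strictly convex, with $0\in P$. Then $\cJ$ has a maximiser on $P$, which is unique unless $\cJ$ vanishes identically on $P$. If $P$ is the closed unit ball and $G\ne0$, the maximiser is $G/\norm{G}_2$.
\end{proposition}

\begin{proof}
By \eqref{eq:J}, $\cJ$ is linear and continuous, so Lemma~\ref{lem:convex} applies. The last statement is the equality case of the Cauchy--Schwarz inequality.
\end{proof}

Since $\int\psi=0$, the direction $G/\norm{G}_2$ is itself integral preserving. It is the counterpart on $\bR^d$ of the explicit optimal kernel in \cite[Theorem~5.4]{AFG}.

\appendix
\section{A fact from convex optimisation}\label{app}

A closed convex subset $P$ of a Hilbert space is \emph{strictly convex} if the open segment between any two distinct points of $P$ lies in the relative interior of $P$, that is, its interior in its closed affine hull. The following lemma is standard; compare \cite{AFG}.

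\begin{lemma}\label{lem:convex}
Let $P$ be closed, bounded and strictly convex, with $0\in P$. Every continuous linear functional $\cJ$ attains its maximum on $P$. If it does so at two distinct points, it vanishes identically on $P$.
\end{lemma}

\begin{proof}
The set $P$ is weakly compact and $\cJ$ is weakly continuous, so a maximiser exists. If there are two, their midpoint $k$ is a maximiser in the relative interior. Since $0\in P$, the closed affine hull of $P$ is a linear subspace. Hence for each $p\in P$ we have $k\pm\varepsilon p\in P$ for small $\varepsilon>0$, and the maximality of $k$ forces $\cJ(p)=0$.
\end{proof}

\end{document}
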